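# On the Convergence of Piecewise Affine Algorithms with Vanishing Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterations built from piecewise affine mappings of $\Re^n$. Such an iteration has finitely many tangent iterations, obtained by differentiating it at its fixed points. We show that if the residual becomes arbitrarily small along every tangent orbit, then any orbit along which the residual becomes arbitrarily small converges geometrically, and we identify the worst-case ratio. No descent function, nonexpansiveness or boundedness is assumed, and the fixed points need not be isolated. An analogous theorem holds when the mappings are drawn independently at random.

For an arbitrary order, we characterize the systems in which a run with small steps and small total error has length at most a constant times the sum of its largest step and its total error.

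As one consequence, a splitting $M=B+(M-B)$ of any square matrix, with $B$ a P-matrix, converges geometrically on all solvable complementarity problems over boxes as soon as its steps vanish on all of them. As another, uniformly regular block splittings of a symmetric, possibly indefinite, matrix converge in any order, provided that the cost is bounded below and the matrix satisfies a range condition. This condition cannot be dropped.

**KEY WORDS:** Piecewise affine mapping, matrix splitting, linear complementarity, geometric convergence, randomized methods, unrestricted relaxation.

## 1. Introduction

Let $T_1,\dots,T_m$ be mappings of $\Re^n$ into itself that are *piecewise affine*, that is, continuous with a graph that is a finite union of polyhedra. Consider the iteration

$$x^{r+1}=T_{j^r}(x^r),\qquad r=0,1,\dots, \tag{1.1}$$

for finding a point of the set $X^*$ of common fixed points. Progress is measured by the *residual*

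$$\rho(x)=\max_j\|T_j(x)-x\|.$$

We assume that $X^*$ is nonempty. It may be unbounded, and it need not be convex.

The basic instance is matrix splitting. Let $M$ be an $n\times n$ matrix, let $q\in\Re^n$, and let $X=\prod_i[l_i,c_i]$ be a nonempty box whose bounds may be infinite. With $[\cdot]^+$ denoting projection onto $X$, the linear complementarity problem over $X$ is

$$x=[\,x-(Mx+q)\,]^+. \tag{1.2}$$

Given a matrix $B$, the matrix splitting algorithm replaces $x$ by the solution $y$ of

$$y=[\,y-(B(y-x)+Mx+q)\,]^+. \tag{1.3}$$

The splitting is *regular* if $2B-M$ is positive definite. Proximal, primal-dual and multiplier methods with fixed parameters also take the form (1.1) when applied to linear or convex quadratic programs.

Suppose that $M$ is symmetric positive semi-definite, the splitting is regular, and (1.2) is solvable. A short descent argument then gives $x^{r+1}-x^r\to0$. Whether the iterates converge remained open from the work of Hildreth [Hil57] until Luo and Tseng [LuT89] proved that they do. Their Remark 3 isolates the obstacle: the steps might shrink like $1/r$ and carry the iterates along the solution set forever. They regarded this as implausible, but excluding it took most of their paper. We ask when it can be excluded for piecewise affine algorithms in general.

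The later theory combines an error bound for polyhedral systems [Hof52], [Rob81] with an inequality that is proved separately for each method. This is a descent inequality in [LuT92], [LuT93], as it is in the semi-algebraic theory of [ABS13]. It is a Fejér-type inequality in [Tse95], [EPLP23], [TPVZ25]. Lins [Lin22; Theorem 4.2] showed that a convergent orbit of a single piecewise affine mapping converges geometrically if the mapping is nonexpansive in some metric that induces the usual topology.

Results that need no such inequality are known in narrower settings. Attractivity implies exponential stability for a homogeneous system of degree one with an isolated equilibrium [Hah67], and there is a corresponding fact for random matrix products [BoP92]. For products of finitely many *linear* mappings in arbitrary order, Vladimirov, Elsner and Beyn [VEB00] proved that if all trajectories have vanishing steps, then all have finite length. Summability of every positive power of the step lengths was proved for relaxed projections onto subspaces by Güntürk and Thao [GuT19], who also bounded the number of long steps. Bauschke and Tung [BaT26] extended this summability to polyhedral cones. Chazelle [Cha11] obtained related bounds for averaging systems.

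We show that, for piecewise affine algorithms, the passage from vanishing steps to convergence requires no inequality particular to the method. It requires only that the steps vanish also for the *tangent families*

$$T_j^p(u)=\lim_{t\downarrow0}\frac{T_j(p+tu)-p}{t},\qquad j=1,\dots,m, \tag{1.4}$$

where $p\in X^*$. There are three theorems, and each gives a necessary and sufficient condition.

1. For a cyclic order, an almost cyclic order, or any closed shift-invariant set of orders, small residuals decay at a uniform geometric rate if and only if $\inf_r\rho(u^r)=0$ along every tangent orbit (Theorem 1).
2. For independent, identically distributed indices, small residuals decay geometrically with high probability if and only if the residual of each tangent family tends to zero with positive probability from each starting point (Theorem 2).
3. For an arbitrary order, and for multivalued or discontinuous polyhedral rules, the inequality
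$$\sum_r\|\text{step}_r\|\le C\Big(\max_r\|\text{step}_r\|+\sum_r\|\text{error}_r\|\Big)$$
holds whenever its right side is small if and only if the steps vanish along all tangent runs with bounded steps and summable errors. In that case an error-free run with vanishing steps has only $O(\log^n(1/\varepsilon))$ steps longer than $\varepsilon$ (Theorem 3).

For the usual methods, a tangent family is the same method applied to another solvable problem. Any proof that the residual vanishes on all solvable problems of the class therefore also proves geometric convergence, however qualitative that proof may be. Our theorems do not establish vanishing steps for a given method, and their constants are not explicit.

Section 2 develops tangent systems. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3. Section 5 contains applications, and Appendix A contains three counterexamples.

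Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For index sets $I,J$, we write $x_J$ and $M_{IJ}$ for the corresponding subvector and submatrix, and $\tilde J$ for the complement of $J$. The column space of a matrix $A$ is $\mathrm{Span}(A)$.

## 2. Properties of Tangent Systems

We first describe steps in a way that permits several choices at one point. Let $\bar\Re=[-\infty,\infty]$. A *system* on $\Re^n$ is a pair $(\Gamma,a)$, where $\Gamma\subseteq\bar\Re^N\times\Re^n$ and each component of $a=(a_1,\dots,a_N)$ is either an affine function on $\Re^n$ or one of the constants $\pm\infty$. We require that, for some $K\ge1$, the affine components are $K$-Lipschitz and the following hold:

**(H)** If $(z,d)\in\Gamma$ and $t>0$, then $(tz,td)\in\Gamma$.

**(L)** Let $(z,d)\in\Gamma$. Suppose that, for each $i$, either $z_i'=z_i$, or $z_i$ and $z_i'$ have the same sign and both exceed $K\|d\|$ in absolute value. Then $(z',d)\in\Gamma$.

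A step $d$ is *admissible at* $x$ if $(a(x),d)\in\Gamma$. Condition (L) says that a step depends on a distant constraint only through its sign.

Both conditions hold if membership in $\Gamma$ is determined by the signs of the quantities $z_i+\langle b,d\rangle$ with $\|b\|\le K$. They are preserved under arbitrary unions with a common $K$. In particular, any finite union of polyhedra in the variables $(x,d)$ defines a system: write its inequalities as $a_i(x)+\langle b_i,d\rangle\le0$, and replace $a_i(x)$ by $z_i$.

For any $p\in\Re^n$, the *tangent system at* $p$ is $(\Gamma,a^p)$, where

$$a^p(u)=\lim_{t\downarrow0}a(p+tu)/t.$$

If $a_i(p)=0$, then $a_i^p(u)$ is the linear function $a_i(p+u)$. Otherwise it is infinite, with the sign of $a_i(p)$. Hence there are at most $3^N$ tangent systems. A tangent system of a tangent system is again one of these, because $(a^p)^v=a^{p+tv}$ for small $t>0$. By (H), admissibility in a tangent system is invariant under positive scaling of $(u,d)$.

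Define the *margin*

$$\mu(x,p)=\min\{\operatorname{sign}(a_i(p))\,a_i(x)\mid a_i(p)\ne0\},$$

with $\min\emptyset=\infty$. As a function of $x$, it is either $K$-Lipschitz or identically $\infty$, and $\mu(p,p)>0$. Conditions (L) and (H) give the following two facts.

**(F1)** If $\mu(x,p)>K\|d\|$, then $d$ is admissible at $x$ if and only if it is admissible at $x-p$ in the tangent system at $p$.

**(F2)** A step $d$ is admissible at $u$ in the tangent system at $p$ if and only if $td$ is admissible at $p+tu$ for all sufficiently small $t>0$.

The next lemma separates near constraints from distant ones. It plays the role of the pigeonhole argument in [LuT89; Lemmas 9 and 11], and it requires no boundedness.

**Lemma 1.** For any system, the following hold:

(a) Let $x^{(k)}\in\Re^n$ and $0<t_k\to0$. Along a subsequence there are points $p^{(k)}$, all with the same tangent system, such that $(x^{(k)}-p^{(k)})/t_k$ converges and $\mu(x^{(k)},p^{(k)})/t_k\to\infty$.

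(b) There is a $\delta_0>0$ such that, for every $x$, some $p$ satisfies $\|x-p\|\le1/2$ and $\mu(x,p)>\delta_0$.

**Proof.** Pass to a subsequence along which $a(x^{(k)})/t_k$ converges in $\bar\Re^N$. Let $I$ index the components with a finite limit. Let $I'$ index the remaining affine components, and let $s_i$ be the sign of the limit for $i\in I'$. For large $k$, the point $x^{(k)}$ satisfies the linear system

$$a_i(x)=0\quad(i\in I),\qquad s_ia_i(x)\ge0\quad(i\in I')$$

up to an error $O(t_k)$. The right sides for which a linear system is solvable form a closed set, so this system is solvable. Hoffman's bound [Hof52] says that the distance to its solution set is at most a constant times the violation. It gives solutions $p^{(k)}$ with $\|x^{(k)}-p^{(k)}\|=O(t_k)$.

It follows that $s_ia_i(p^{(k)})/t_k\to\infty$ for $i\in I'$. Thus the signs of $a(p^{(k)})$ are eventually constant, and $\mu(x^{(k)},p^{(k)})/t_k\to\infty$. A further subsequence makes the bounded vectors $(x^{(k)}-p^{(k)})/t_k$ converge. This proves (a).

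If (b) fails, choose $x^{(k)}$ for which it fails with $\delta_0=1/k$, and apply (a) with $t_k=1/k$ to obtain a contradiction. **Q.E.D.**

We return to the mappings $T_1,\dots,T_m$. Let $\Lambda$ be a common Lipschitz constant and put $L=\Lambda+2$. Since $\rho$ is $(\Lambda+1)$-Lipschitz,

$$\rho(T_j(x))\le L\rho(x)\qquad\text{for all }x,j. \tag{2.1}$$

The graphs of the mappings $x\mapsto T_j(x)-x$ define systems $(\Gamma_j,a)$, and we may use the same list $a$ for all of them. For a finite word $w$ of indices, let $T_w$ denote the corresponding composition. The empty word gives the identity.

**Lemma 2.** The following hold:

(a) There are finitely many tangent families (1.4). Each consists of positively homogeneous, $\Lambda$-Lipschitz, piecewise affine mappings, and its own tangent families are again on this list. For $p\in X^*$,

$$T_j(p+v)=p+T_j^p(v)\qquad\text{whenever }KL\|v\|<\mu(p,p). \tag{2.2}$$

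(b) Suppose that $0<t_k=\rho(x^{(k)})\to0$. Along a subsequence there are a tangent family $(T_j^*)$, with residual $\rho^*$, and points $u^{(k)}\to u$ such that, for every word $w$,

$$\rho(T_w(x^{(k)}))=t_k\,\rho^*(T_w^*(u^{(k)}))\qquad\text{for all large }k.$$

(c) For every integer $h\ge1$ there is a $\delta>0$ with the following property. If $\rho(x)\le\delta$, then some tangent family and some point $u$ satisfy $\rho(T_w(x))=\rho^*(T_w^*(u))$ for all words $w$ of length at most $h$.

**Proof.** Suppose that $d$ is admissible at $v$ in $(\Gamma_j,a^p)$, where $p$ is arbitrary. By (F2), $T_j(p+tv)=p+tv+td$ for small $t>0$. Consequently,

$$T_j(p)=p\qquad\text{and}\qquad d=T_j^p(v)-v. \tag{2.3}$$

Conversely, let $T_j(p)=p$ and $KL\|v\|<\mu(p,p)$. The step $d=T_j(p+v)-(p+v)$ has norm at most $(\Lambda+1)\|v\|$, so $\mu(p+v,p)>K\|d\|$. By (F1), it is admissible at $v$ in the tangent system. Now (2.3) gives (2.2), and it also shows that $T_j^p$ is determined by $a^p$.

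Thus the tangent families are finite in number. They inherit the stated properties through (2.2) and homogeneity. If $v$ is a common fixed point of $(T_j^p)$, then the tangent family of $(T_j^p)$ at $v$ equals its tangent family at $tv$. For small $t>0$, this is $(T_j^{p+tv})$ by (2.2). This proves (a).

For (b), apply Lemma 1(a) and put $u^{(k)}=(x^{(k)}-p^{(k)})/t_k$. Each step $T_j(x^{(k)})-x^{(k)}$ has norm at most $t_k$. Hence (F1) and (2.3) show that $p^{(k)}\in X^*$ for large $k$. These points have a common tangent family $(T_j^*)$, and $\mu(p^{(k)},p^{(k)})/t_k\to\infty$. By (2.2), the identity

$$T_j(p^{(k)}+t_kv)=p^{(k)}+t_kT_j^*(v)$$

holds on any given bounded set of vectors $v$ once $k$ is large. Applying it along $w$, and once more to evaluate the residual, proves (b).

Part (c) is trivial at points with $\rho(x)=0$. If it failed along a sequence with $0<\rho(x^{(k)})\to0$, then (b), with the points $t_ku^{(k)}$, would give a contradiction. **Q.E.D.**

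## 3. Two General Theorems on Geometric Convergence

Let $\mathcal S$ be a nonempty set of index sequences $(j^0,j^1,\dots)$. We assume that $\mathcal S$ is closed under pointwise limits and under deletion of the first index. Examples are the shifts of one cyclic order, and the set of sequences in which every index appears in every window of a prescribed length. An *orbit* is a sequence (1.1) with indices from $\mathcal S$. A *tangent orbit* is an orbit of a tangent family, with its residual computed for that family.

The classical argument for homogeneous systems uses compactness of the unit sphere. Here the distance to the origin need not decrease at all, so we normalize by the residual. The set $\{\rho=1\}$ is generally not compact, but Lemma 2(b) supplies its missing limit points, as points of other tangent families.

**Lemma 3.** Let $\beta\in(0,1]$, and suppose that $\inf_r\beta^{-r}\rho(u^r)=0$ for every tangent orbit. Then there is an $h\ge1$ such that every tangent orbit satisfies

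$$\rho(u^h)\le\beta^h\rho(u^0)/2.$$

**Proof.** Fix a tangent family. We claim that there is a $k$ such that each of its orbits satisfies

$$\beta^{-r}\rho(u^r)\le\rho(u^0)/2\qquad\text{for some }r\in\{1,\dots,k\}. \tag{3.1}$$

Otherwise, choose for each $k$ a starting point $x^{(k)}$ and an index sequence for which (3.1) fails. The residual of $x^{(k)}$ is positive, and by homogeneity we may take it to be $1/k$.

Pass to a subsequence along which the index sequences converge and Lemma 2(b), applied to our tangent family, holds. This gives a tangent family $(T_j^*)$ and a point $u$ with $\rho^*(u)=1$. Let $w$ consist of the first $r$ indices of the limiting sequence. For large $k$, the $k$-th index sequence also begins with $w$. Passing to the limit gives $\beta^{-r}\rho^*(T_w^*(u))\ge1/2$. This holds for every $r$, contrary to the hypothesis.

Tails of orbits are orbits, so (3.1) may be applied repeatedly. With (2.1), it yields

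$$\beta^{-r}\rho(u^r)\le(L/\beta)^k\,2^{-\lfloor r/k\rfloor}\rho(u^0).$$

Since there are finitely many tangent families, any sufficiently large $h$ serves for all of them. **Q.E.D.**

Define

$$\lambda^*=\sup\Big\{\liminf_{r\to\infty}\rho(u^r)^{1/r}\ \Big|\ \{u^r\}\text{ is a tangent orbit}\Big\}.$$

**Theorem 1.** The following are equivalent:

(a) Every tangent orbit satisfies $\inf_r\rho(u^r)=0$.

(b) There are $\delta>0$, $C>0$ and $\lambda\in(0,1)$ such that every orbit with $\rho(x^0)\le\delta$ satisfies $\rho(x^r)\le C\lambda^r\rho(x^0)$ for all $r$.

If these hold, then $\lambda^*<1$, and (b) is valid for every $\lambda\in(\lambda^*,1)$ and for no $\lambda<\lambda^*$. Moreover, every orbit with $\inf_r\rho(x^r)=0$ converges to some $x^\infty\in X^*$, and $\|x^r-x^\infty\|=O(\lambda^r)$ for every $\lambda\in(\lambda^*,1)$.

**Proof.** Suppose that the hypothesis of Lemma 3 holds for some $\beta$. By that lemma and Lemma 2(c), there are $h$ and $\delta$ such that

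$$\rho(x^0)\le\delta\quad\Longrightarrow\quad\rho(x^h)\le\beta^h\rho(x^0)/2.$$

Repeating this and using (2.1) proves (b) with $\lambda=2^{-1/h}\beta$. Taking $\beta=1$ shows that (a) implies (b).

Now assume (b), and let $\{u^r\}$ be an orbit of $(T_j^p)$. Start the original iteration at $p+tu^0$, with the same indices. For small $t>0$, its initial residual is $t\rho(u^0)$, so by (b) its total length is $O(t)$. It therefore remains in the neighborhood where (2.2) holds, and it equals $\{p+tu^r\}$. Thus $\rho(u^r)\le C\lambda^r\rho(u^0)$. This proves (a) and $\lambda^*\le\lambda$.

Every $\beta\in(\lambda^*,1)$ satisfies the hypothesis of Lemma 3, so every such ratio is valid in (b). Finally, an orbit with $\inf_r\rho(x^r)=0$ has a tail to which (b) applies. Since $\|x^{r+1}-x^r\|\le\rho(x^r)$, the last assertion follows. **Q.E.D.**

**Remark 1.** A descent function is a consequence of Theorem 1. For a single mapping $T$, take $h$ and $\delta$ from the proof and put $V(x)=\sum_{r=0}^{h-1}\rho(T^r(x))$. Then $V(T(x))\le V(x)-\|T(x)-x\|/2$ whenever $\rho(x)\le\delta$.

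**Remark 2.** It is not enough that the residual vanish along all orbits of the original iteration. Appendix A.1 gives a planar mapping with this property and with a nonconvergent orbit whose steps are of order $1/r$.

For the rest of this section, the indices $j^0,j^1,\dots$ are independent and identically distributed.

**Lemma 4.** Suppose that, for every tangent family and every starting point, $\rho(u^r)\to0$ with positive probability. Then there are $\theta\in(0,1]$ and $h\ge1$ such that, for all tangent families and starting points,

$$\mathbb E\,\rho(u^h)^\theta\le\rho(u^0)^\theta/2.$$

**Proof.** Fix a tangent family. We claim that, for some $k\ge2$, every starting point with positive residual admits a stopping time $\tau\in\{1,\dots,k\}$ of the index sequence such that

$$\Big(\mathbb E\big[(\rho(u^\tau)/\rho(u^0))^{1/k}\big]\Big)^k\le1-1/k. \tag{3.2}$$

Power means are nondecreasing in their order, so this property persists when $k$ is increased.

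Suppose that it fails at $x^{(k)}$ for every $k$. Scale so that $\rho(x^{(k)})=1/k$, and apply Lemma 2(b). Let $Y_r$ be the residual at time $r$ of the random orbit of $(T_j^*)$ from the limit point $u$. Then $Y_0=1$. By hypothesis, there is a $b>1$ for which the event

$$\mathcal E=\{Y_r\to0\text{ and }Y_r<b\text{ for all }r\}$$

has probability $\pi>0$. Choose $\theta_0>0$ with $(1-\pi)(Lb)^{\theta_0}<1$.

Let $\tau_s$ be the smaller of $s$ and the first time at which $Y_r\ge b$. By (2.1), $Y_{\tau_s}\le Lb$. On $\mathcal E$ we have $Y_{\tau_s}\to0$ as $s\to\infty$. Dominated convergence therefore gives an $s\ge1$ with $\mathbb E\,Y_{\tau_s}^{\theta_0}<1$.

Use this same stopping time of the index sequence for the orbit from $x^{(k)}$. Only finitely many words are involved. By Lemma 2(b), the power mean of order $\theta_0$ of the residual ratio converges to a number less than $1$. Hence (3.2) holds at $x^{(k)}$ for large $k$ in the subsequence. This contradiction proves the claim.

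Take one $k$ that serves for all tangent families. Put $\theta=1/k$ and $\gamma=(1-1/k)^\theta<1$. Restarting at each stopping time gives times $0=\tau^0<\tau^1<\cdots$, at most $k$ apart, with

$$\mathbb E\,\rho(u^{\tau^i})^\theta\le\gamma^i\rho(u^0)^\theta.$$

[At a point with zero residual, take the next increment to be $1$.] The last of these times not exceeding $r$ has index at least $\lfloor r/k\rfloor$. By (2.1),

$$\mathbb E\,\rho(u^r)^\theta\le L^{k\theta}\sum_{i\ge\lfloor r/k\rfloor}\gamma^i\rho(u^0)^\theta.$$

Any sufficiently large $h$ now has the required property. **Q.E.D.**

**Theorem 2.** For independent, identically distributed indices, the following are equivalent:

(a) For every tangent family and every starting point, $\rho(u^r)\to0$ with positive probability.

(b) There is a $\lambda\in(0,1)$ such that, for every $\varepsilon\in(0,1)$, there are $\delta,C>0$ with

$$\rho(x^0)\le\delta\quad\Longrightarrow\quad\mathbb P\{\rho(x^r)\le C\lambda^r\rho(x^0)\text{ for all }r\}\ge1-\varepsilon.$$

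If these hold, then for any starting point, almost surely on the event $\{\inf_r\rho(x^r)=0\}$, the iterates converge to some $x^\infty\in X^*$ and $\|x^r-x^\infty\|=O(\lambda^r)$.

**Proof.** Assume (a). Lemmas 4 and 2(c) give a $\delta_1>0$ such that $\mathbb E\,\rho(x^h)^\theta\le\rho(x^0)^\theta/2$ whenever $\rho(x^0)\le\delta_1$. Put $\delta=\varepsilon^{1/\theta}\delta_1$, let $0<\rho(x^0)\le\delta$, and define $Z_i=2^i\rho(x^{ih})^\theta$.

Stop this process when it first exceeds $Z_0/\varepsilon$. Before that time, $\rho(x^{ih})\le\delta_1$. The stopped process is therefore a nonnegative supermartingale, and the maximal inequality shows that stopping occurs with probability at most $\varepsilon$. If stopping never occurs, then (2.1) gives the bound in (b) with

$$\lambda=2^{-1/(\theta h)},\qquad C=L^h(2/\varepsilon)^{1/\theta}.$$

Conversely, assume (b), and take $\varepsilon=1/2$. On the event in (b), the orbit from $p+tu^0$ equals $\{p+tu^r\}$ when $t$ is small, as in the proof of Theorem 1. This gives (a).

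For the last assertion, apply (b) at the first time when $\rho(x^r)\le\delta$. The probability that $\inf_r\rho(x^r)=0$ and the conclusion fails is at most $\varepsilon$, and $\varepsilon$ is arbitrary. **Q.E.D.**

## 4. Unrestricted Order of Relaxation

When the order is arbitrary, a short step no longer indicates a small residual, and arbitrarily many short steps may separate two long ones. The argument of Section 3 then breaks down. We work instead with a general system $(\Gamma,a)$ and its tangent systems at *all* points. For (1.1) in arbitrary order, $\Gamma=\bigcup_j\Gamma_j$.

A *run* is a finite or infinite sequence of pairs $(x^r,d^r)$ with $d^r$ admissible at $x^r$. Its *errors* are the vectors $e^r=x^{r+1}-x^r-d^r$. In a finite run, the error after the last pair is taken to be zero. The *length* and the *size* of a finite run are, respectively,

$$\ell=\sum_r\|d^r\|,\qquad\sigma=\max_r\|d^r\|+\sum_r\|e^r\|.$$

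For a tangent system, let $\mathcal V$ be the common null space of its linear components $a_i^p$. Admissibility is invariant under translation of the point by elements of $\mathcal V$. We write $|u|$ for the distance from $u$ to $\mathcal V$, and we call $n-\dim\mathcal V$ the *rank* of the tangent system.

**Assumption A.** In every tangent system, each infinite run $(u^r,d^r)$ with $\sup_r(|u^r|+\|d^r\|)<\infty$ and $\sum_r\|e^r\|<\infty$ satisfies $d^r\to0$.

We shall deduce $\ell\le C\sigma$ for the tangent systems by induction on the rank. While the steps are short compared with $|u^r|$, a run follows a system of lower rank. This lets us cut the run into phases whose lengths are controlled. Assumption A forbids nearly closed loops, and this forces the sizes of the phases to decay geometrically away from the errors and from the two ends of the run.

**Lemma 5.** Suppose that every finite run of the tangent system at $p$ satisfies $\ell\le C\sigma$, and let $\mu(x^0,p)>\delta_0>0$. If a finite run from $x^0$ has size $\sigma\le\delta_0/(K(C+2))$, then $(x^r-p,d^r)$ is a run of the tangent system at $p$.

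**Proof.** Suppose that the assertion holds for the pairs with index less than $r$. These pairs have total length at most $C\sigma$, so $\|x^r-x^0\|\le(C+1)\sigma$. Therefore

$$\mu(x^r,p)>\delta_0-K(C+1)\sigma\ge K\sigma\ge K\|d^r\|.$$

By (F1), the assertion holds for the pair with index $r$. **Q.E.D.**

**Lemma 6 (No Loops).** Let Assumption A hold, and fix a tangent system. For any $\alpha,R>0$ there is an $\epsilon(\alpha,R)>0$ with the following property. If a run $(u^r,d^r)$, $r=0,\dots,s$, has $|u^r|\le R$ and $\|d^r\|\le R$ throughout, and $\|d^r\|\ge\alpha$ for some $r<s$, then

$$|u^s-u^0|+\sum_{r<s}\|e^r\|>\epsilon(\alpha,R). \tag{4.1}$$

**Proof.** Otherwise there is a sequence of such runs along which the left side of (4.1) tends to zero. Their starting points are bounded modulo $\mathcal V$. Pass to a subsequence for which the left sides of (4.1) are summable, and so are the distances modulo $\mathcal V$ between consecutive starting points.

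Translate each run in turn by an element of $\mathcal V$, so that its first point is as close as possible to the last point of the preceding run. Delete the last pair of each run and concatenate. The result is an infinite run with summable errors, with $|u^r|$ and $\|d^r\|$ bounded, and with infinitely many steps of length at least $\alpha$. This contradicts Assumption A. **Q.E.D.**

[Nearly closed loops are used here in the spirit of Conley's chain recurrence [Con78].]

**Lemma 7.** Let Assumption A hold. For each tangent system, of rank $\nu$, there is a constant $C$ such that:

(a) Every finite run satisfies $\ell\le C\sigma$.

(b) For $0<\varepsilon\le1$, an error-free finite run with steps of length at most $1$ has at most $C(1+\log(1/\varepsilon))^\nu$ steps of length at least $\varepsilon$.

**Proof.** If $\nu=0$, admissibility does not depend on the point. Any admissible step can then be repeated forever, so it is zero by Assumption A.

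Let $\nu>0$, and let $C_0\ge1$ serve for all tangent systems of lower rank.

*Step 1: Reduction of the rank.* Let $|u^0|=1$. Lemma 1(b), applied to our tangent system, gives a point $v$ with $\|u^0-v\|\le1/2$ and margin greater than $\delta_0$. Then $v\notin\mathcal V$. The linear components of the tangent system at $v$ vanish on both $\mathcal V$ and $v$, so that system has lower rank.

By Lemma 5 and scaling, there is an $\eta\in(0,1]$ with the following property: a finite run with $|u^0|>0$ and size at most $\eta|u^0|$ is a translate of a run of a tangent system of lower rank. If $|u^0|=0$, a run of size at most $\eta|u^0|$ has only zero steps and zero errors.

*Step 2: Division into phases.* Divide a given finite run into consecutive phases $1,\dots,P$. The phase that starts at index $r_k$ ends at the first index $t\ge r_k$ for which

$$\max_{r_k\le r\le t}\|d^r\|+\sum_{r=r_k}^t\|e^r\|>\eta|u^{r_k}|,$$

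or at the end of the run if there is no such index. Let $m_k$ be the largest step length in phase $k$, let $E_k$ be the sum of its error norms, and put $\sigma_k=m_k+E_k$.

Step 1 applies to each phase with its last pair removed. Hence

$$\text{the length of phase }k\text{ is at most }(C_0+1)\sigma_k. \tag{4.2}$$

Put $R=1/\eta+C_0+2$. For $k<P$, the stopping rule and (4.2) give

$$|u^{r_k}|<\sigma_k/\eta,\qquad |u^r|\le R\sigma_k\quad\text{throughout phase }k. \tag{4.3}$$

*Step 3: Comparison of nearby phases.* Using Lemma 6, define

$$\epsilon_1=\epsilon(1/4,R),\quad\alpha=\eta\epsilon_1/8,\quad\epsilon_2=\epsilon(\alpha,R),\quad\zeta=\min\{1/4,\alpha,\epsilon_1/2,\epsilon_2/2\}.$$

Choose an integer $W\ge2$ such that, among any $W$ points with $|u|\le R$, two are within $\epsilon_2/2$ of each other modulo $\mathcal V$. None of these constants depends on the run.

Call $k$ *interior* if $W<k<P-W$. For such $k$, put

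$$\bar\sigma_k=\max_{|j-k|\le W}\sigma_j,\qquad\bar E_k=\sum_{|j-k|\le W}E_j.$$

We claim that

$$\sigma_k\le\max\{\bar\sigma_k/2,\ \bar E_k/\zeta\}. \tag{4.4}$$

Suppose not, and scale the run so that $\bar\sigma_k=1$. Then $\sigma_k>1/2$ and $\bar E_k<\zeta$, so $m_k>1/4$. By (4.3), all points of phases $k-W,\dots,k+W$ satisfy $|u^r|\le R$. Their steps have length at most $1\le R$.

Two of the phases $k-W,\dots,k-1$ start within $\epsilon_2/2$ of each other modulo $\mathcal V$. If all these phases had $m_j\ge\alpha$, the run between those two starting points would contradict Lemma 6. Hence one of them has $m_j<\alpha$. For that phase $\sigma_j<2\alpha$, and (4.3) gives $|u^{r_j}|<\epsilon_1/4$.

In the same way, some $j'\in\{k+1,\dots,k+W\}$ has $|u^{r_{j'}}|<\epsilon_1/4$. The run from $r_j$ to $r_{j'}$ contains phase $k$, and hence a step longer than $1/4$. But for this run the left side of (4.1) is less than $\epsilon_1/2+\zeta\le\epsilon_1$. This contradicts Lemma 6 and proves (4.4).

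*Step 4: Summation.* Put $b_k=\bar E_k/\zeta$ for interior $k$, and $b_k=\sigma_k$ for the other indices, of which there are at most $2W+1$. If $\sigma_k>b_k$, then (4.4) gives a $j$ with $|j-k|\le W$ and $\sigma_j\ge2\sigma_k>0$. Repeating this move must end at an index $j$ with $\sigma_j\le b_j$. Thus

$$\sigma_k\le\max_j2^{-|j-k|/W}b_j. \tag{4.5}$$

Also $\sum_jb_j\le(2W+1)(1+1/\zeta)\sigma$, where $\sigma$ is the size of the whole run. Summing (4.5) over $k$ and using (4.2) proves (a).

In the setting of (b), $b_j=0$ for interior $j$, and $b_j\le1$ otherwise. By (4.5), only $O(1+\log(1/\varepsilon))$ phases have $\sigma_k\ge\varepsilon$. By Step 1 and the induction hypothesis, each phase contains at most $1+C_0(1+\log(1/\varepsilon))^{\nu-1}$ steps of length at least $\varepsilon$. This proves (b). **Q.E.D.**

**Theorem 3.** For any system, the following are equivalent:

(a) Assumption A holds.

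(b) In every tangent system, each infinite run with bounded steps and summable errors satisfies $d^r\to0$.

(c) There are $C,\delta>0$ such that every finite run of size at most $\delta$ satisfies

$$\sum_r\|d^r\|\le C\Big(\max_r\|d^r\|+\sum_r\|e^r\|\Big).$$

If these hold, then $C$ can be chosen to depend only on the collection of tangent systems. Moreover, every infinite run with $d^r\to0$ and summable errors has finite length, and its points converge. If such a run is error-free, it has $O(\log^n(1/\varepsilon))$ steps of length at least $\varepsilon$ as $\varepsilon\downarrow0$, and consequently $\sum_r\|d^r\|^\gamma<\infty$ for every $\gamma>0$.

**Proof.** Assume (a), and let $C$ be the largest of the constants in Lemma 7. Take $\delta_0$ from Lemma 1(b) and put $\delta=\delta_0/(K(C+2))$. By Lemma 5, every finite run of size at most $\delta$ is a translate of a tangent run. Lemma 7(a) now gives (c).

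Assume (c), and let $(u^r,d^r)$ be a finite run of the tangent system at $p$. By (F2), $(p+tu^r,td^r)$ is a run of the original system for small $t>0$. Thus the inequality in (c) holds for all finite tangent runs, whatever their size. This implies (b), and (b) implies (a).

An infinite run with vanishing steps and summable errors has a tail all of whose finite portions have size at most $\delta$. Applying (c) to these portions proves finite length and convergence. In the error-free case, Lemma 7(b) gives the bound on the number of long steps. Grouping the steps into dyadic ranges of length proves the last assertion. **Q.E.D.**

**Remark 3.** For finite families of linear mappings, vanishing steps need only be assumed for error-free trajectories [VEB00]. For general systems the errors cannot be omitted from (a) and (b), even if (c) is wanted only for error-free runs. See Appendix A.2.

## 5. Application to Particular Methods

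**Example 1 (arbitrary matrix splittings).** Let $M$ be any $n\times n$ matrix, and let $B$ be a P-matrix, that is, a matrix with positive principal minors. This includes positive definite matrices and triangular matrices with a positive diagonal. Then (1.3) has a unique solution $y=T(x)$, and $T$ is piecewise affine [FaP03; Chaps. 3–4].

**Corollary 1.** Suppose that $\inf_r\|x^{r+1}-x^r\|=0$ for every box $X$ and vector $q$ for which (1.2) is solvable, and for every $x^0\in X$. Then there is a $\lambda<1$, depending only on $M$ and $B$, such that in all these cases the iterates converge to a solution with error $O(\lambda^r)$.

**Proof.** Let $p$ solve (1.2), and put $g=Mp+q$. Define a box $X^p$ whose $i$-th side is $\{0\}$ if $g_i\ne0$, and is the tangent cone of $[l_i,c_i]$ at $p_i$ otherwise.

Given $u$, let $v$ be the result of one iteration from $u$ for the problem with box $X^p$ and $q=0$. For small $t>0$, the point $p+tv$ lies in $X$, and it satisfies the sign conditions expressed by (1.3) with the vector $g+t(B(v-u)+Mu)$. Hence $T(p+tu)=p+tv$.

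Thus $T^p$ is the same algorithm applied to a problem that has the solution $0$. Its orbits enter $X^p$ after one step, so the hypothesis gives Theorem 1(a). There are at most $4^n$ boxes $X^p$ over all choices of the data, so one ratio $\lambda$ serves for all of them. **Q.E.D.**

For a regular splitting of a symmetric positive semi-definite matrix, the hypothesis is the elementary Lemma 6(a) of [LuT89]. We recover the main theorem of that paper, together with a geometric rate as in [LuT92]. Corollary 1 itself requires neither symmetry, nor monotonicity, nor regularity.

**Example 2 (proximal and primal-dual schemes).** Suppose that each $T_j$ is computed by a fixed finite sequence of linear operations and calls to oracles $P_1,\dots,P_s$. Let $P_i$ range over a class of piecewise affine mappings that is closed under taking directional derivatives $P_i'(v;\cdot)$. Examples of such classes are:

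- the firmly nonexpansive piecewise affine mappings;
- the monotone piecewise affine mappings with a given Lipschitz bound;
- the piecewise affine gradients of convex functions with a given Lipschitz bound;
- the proximal mappings of convex piecewise linear-quadratic functions;
- the proximal mappings of convex quadratic functions.

The conditions defining the first three classes survive translation, rescaling and pointwise limits. The fourth class consists of the nonexpansive piecewise affine gradients of convex functions [Mor65], [RoW98; Chap. 12]. In the fifth, differentiation removes the linear term of the quadratic.

Assume that, at any common fixed point, all calls to any one oracle have the same argument. This is automatic for a single mapping that calls each oracle once, and for its block coordinate versions.

**Corollary 2.** Suppose that, for every choice of oracles with $X^*\ne\emptyset$, every orbit with indices from $\mathcal S$ satisfies $\inf_r\rho(x^r)=0$. Then all these orbits converge geometrically. Likewise, for independent, identically distributed indices, if $\rho(x^r)\to0$ almost surely for all such oracles and all starting points, then the iterates converge geometrically almost surely.

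**Proof.** By the chain rule, the tangent family at $p$ is the same scheme with each $P_i$ replaced by its directional derivative at the argument that it receives at $p$. These oracles belong to the same classes, and the resulting scheme has the common fixed point $0$. Apply Theorem 1 or Theorem 2. **Q.E.D.**

For instance, consider the alternating direction method of multipliers for minimizing $F+G$:

$$x^+=\operatorname{prox}_F(y+u),\qquad y^+=\operatorname{prox}_G(x^+-u),\qquad u^+=u-\gamma(x^+-y^+).$$

Tao [Tao27] proves that it converges for every $\gamma\in(0,2)$, with residuals $o(r^{-1/2})$, when $F$ is convex quadratic, $G$ is closed proper convex, and a Kuhn-Tucker point exists. By Corollary 2, the convergence is geometric if $G$ is also piecewise linear-quadratic. Only the statement of Tao's theorem is used.

**Example 3 (partially asynchronous iterations).** Let $H:\Re^n\to\Re^n$ be nonexpansive in the maximum norm and have a fixed point. Fix $\gamma\in(0,1)$ and an integer $D\ge1$. At time $r$, each coordinate is either left unchanged or updated by

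$$x_i^{r+1}=(1-\gamma)x_i^r+\gamma H_i\big(x_1^{r-\tau_{i1}(r)},\dots,x_n^{r-\tau_{in}(r)}\big).$$

Suppose that $0\le\tau_{ij}(r)<D$, that $\tau_{ii}(r)=0$, and that every coordinate is updated at least once in any $D$ consecutive times. Then, for any initial history, the iterates converge to a fixed point of $H$ ([TBT90], [BeT89; §7.2]).

**Corollary 3.** If $H$ is also piecewise affine, then the convergence is geometric, with a ratio depending only on $H$, $\gamma$ and $D$.

**Proof.** Take the last $D$ iterates as the state. The choices of updated coordinates and delays give finitely many piecewise affine mappings, and the permitted sequences of choices form a set $\mathcal S$ as in Section 3. The common fixed points are the constant histories at fixed points $p$ of $H$. The tangent family there is the same algorithm for $H'(p;\cdot)$, which is nonexpansive and fixes $0$. The cited theorem gives Theorem 1(a). **Q.E.D.**

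**Example 4 (unrestricted products).** Let $T_1,\dots,T_m$ be piecewise affine, with $X^*\ne\emptyset$. Suppose that they are *paracontractions* for a common norm $\|\cdot\|_0$, meaning that

$$\|T_j(x)-p\|_0<\|x-p\|_0\qquad\text{whenever }T_j(p)=p\text{ and }T_j(x)\ne x.$$

Products of paracontractions with a common fixed point converge in any order [EKN92]. Fix $\underline\omega\in(0,1]$ and consider

$$x^{r+1}=x^r+\omega^r(T_{j^r}(x^r)-x^r)+e^r,\qquad\omega^r\in[\underline\omega,1].$$

**Corollary 4.** For any order and any summable errors, $\sum_r\|x^{r+1}-x^r\|<\infty$. Without errors, only $O(\log^n(1/\varepsilon))$ steps have length at least $\varepsilon$.

**Proof.** Translate a common fixed point to the origin. Then

$$\|x^{r+1}\|_0\le\|x^r\|_0-\underline\omega\big(\|x^r\|_0-\|T_{j^r}(x^r)\|_0\big)+\|e^r\|_0.$$

Hence the iterates are bounded and the difference in parentheses tends to zero. By compactness, $T_{j^r}(x^r)-x^r\to0$.

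The relaxed steps form a system, with $K$ replaced by $K/\underline\omega$. By (2.3), the steps of its tangent system at $p$ are relaxed steps of the mappings $T_j^p$ with $T_j(p)=p$. These mappings satisfy $\|T_j^p(u)\|_0<\|u\|_0$ unless $T_j^p(u)=u$. The same argument therefore verifies Theorem 3(b). **Q.E.D.**

In finite dimensions, this extends the summability theorems of [GuT19] and [BaT26] from relaxed projections to all piecewise affine paracontractions.

**Example 5 (SOR matrix splitting in any order).** Let $M$ be symmetric, possibly indefinite, and let $f(x)=\langle x,Mx\rangle/2+\langle q,x\rangle$. Fix $\kappa\ge\|M\|+1$.

A *$\kappa$-regular step* from $x\in X$ is formed as follows. Choose a nonempty block $I$, a matrix $B$ indexed by $I$ with $\|B\|\le\kappa$, and a diagonal matrix $\Omega$ with diagonal entries in $[1/\kappa,\kappa]$, such that

$$\langle v,(2B\Omega^{-1}-M_{II})v\rangle\ge\|v\|^2/\kappa\qquad\text{for all }v.$$

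With $g=Mx+q$, let $\hat d$ solve

$$x_I+\hat d=[\,x_I+\hat d-(B\hat d+g_I)\,]_I^+, \tag{5.1}$$

where the projection is onto $\prod_{i\in I}[l_i,c_i]$. Put $d_I=\Omega\hat d$ and $d_{\tilde I}=0$, and require $x+d\in X$.

All these choices may change at every step. For large enough $\kappa$, this includes the SOR-MS algorithm of [LuT89; §4], whose convergence was left open there even for almost cyclic orders. Such orders can now be treated by error bounds [LuT93]. Here we impose no restriction on the order.

Consider the *range condition*

$$\mathrm{Span}(M_{J\tilde J})\subseteq\mathrm{Span}(M_{JJ})\qquad\text{for every nonempty proper index set }J. \tag{5.2}$$

It holds for positive semi-definite matrices, as in the proof of [LuT89; Lemma 5], and for all symmetric matrices with nonzero principal minors.

**Corollary 5.** Condition (5.2) holds if and only if there is a constant $C$ with the following property: for every $q$ and $X$ there is a $\delta>0$ such that any finite succession of $\kappa$-regular steps, each of length at most $\delta$, has total length at most $C$ times its longest step.

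If (5.2) holds and $f$ is bounded below on $X$, then every infinite succession of $\kappa$-regular steps converges and has $O(\log^n(1/\varepsilon))$ steps of length at least $\varepsilon$. If also every index belongs to infinitely many of the chosen blocks, then the limit solves (1.2).

**Proof.** Put $a(x)=(x-l,\ c-x,\ Mx+q)$. For fixed $I,B,\Omega$, the conditions on $x$ and $d_I$ involve only the signs of quantities $a_i(x)+\langle b,d\rangle$ with $\|b\|\le\kappa^2$. The remaining condition $d_{\tilde I}=0$ does not affect (H) or (L). Taking the union over all choices gives a system with $K=\kappa^2$. Its tangent systems belong to a finite list that depends only on $M$ and $\kappa$.

Equation (5.1) gives $d_i(g_I+B\hat d)_i\le0$ for $i\in I$. Moreover, for any vector $g$,

$$\langle g,d\rangle+\tfrac12\langle d,Md\rangle\le\sum_{i\in I}d_i(g_I+B\hat d)_i-\frac{\|d\|^2}{2\kappa}. \tag{5.3}$$

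Assume (5.2). To verify Assumption A, take a run $(u^r,d^r)$ as in that assumption, in the tangent system at $p$. Necessarily $p\in X$. Let $J=\{i\mid(Mp+q)_i=0\}$.

Suppose that $(Mp+q)_i>0$. The corresponding component of $a^p$ is $+\infty$. Hence $i$ can belong to a chosen block only if $p_i=l_i$, and then $u_i^r\ge0$ for all $r$ and each update of $i$ has $\hat d_i=-u_i^r$. Thus either $d_i^r$ is always zero, or $d_i^r\le0$ and $u_i^r\ge0$ for all $r$. Since the errors are summable, $\sum_r|d_i^r|<\infty$ and $u_i^r$ is bounded. The case $(Mp+q)_i<0$ is symmetric.

The vector $(Mu^r)_J$ consists of linear components of $a^p(u^r)$, so it is bounded. Since $u_{\tilde J}^r$ is bounded, so is $M_{JJ}u_J^r$. By (5.2) and symmetry, $M_{\tilde JJ}u_J^r$ is bounded as well. Hence $Mu^r$ is bounded. So is $\varphi(u^r)$, where $\varphi(u)=\langle u,Mu\rangle/2$, because $\varphi(u)$ is a continuous function of $Mu$.

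Apply (5.3) with $g=Mu^r$. The terms with $i\in J$ are nonpositive. Since $Mu^r$ and the steps are bounded, there is a constant $C_1$ such that

$$\varphi(u^{r+1})-\varphi(u^r)\le-\frac{\|d^r\|^2}{2\kappa}+C_1\Big(\sum_{i\notin J}|d_i^r|+\|e^r\|\Big).$$

Summation gives $d^r\to0$. Theorem 3 now yields the length bound, with $C$ depending only on $M$ and $\kappa$.

Conversely, suppose that (5.2) fails for $J$. Then some column $M_{Jk}$, $k\notin J$, has a nonzero orthogonal projection $v$ on the null space of $M_{JJ}$. We can therefore choose $x$ with $(Mx)_J=v$. Take $q=0$ and $X=[-1,1]^n$, and start at $tx$ for small $t>0$. Use the block $J$, with $\Omega$ the identity and $B$ equal to $\kappa$ times the identity. Until the boundary is reached, every step has $d_J=-tv/\kappa$. The total length stays bounded away from zero as $t\downarrow0$, so the length bound fails.

Finally, if $f$ is bounded below on $X$, then (5.3) gives $d^r\to0$ for the original iteration. Theorem 3 gives convergence and the count of long steps. Since $\hat d\to0$ as well, passing to the limit in the $i$-th component of (5.1), along the steps whose block contains $i$, gives (1.2). **Q.E.D.**

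Without (5.2), convergence itself can fail, even for exact coordinate minimization on a compact box. See Appendix A.3.

## Appendix A. Three Counterexamples

**A.1. Vanishing steps without convergence.** Let $\Pi$ be the projection onto $[0,1]$, and define

$$T(x,v)=\Big(\Pi(x+v),\ v-\tfrac32\big(x+v-\Pi(x+v)\big)\Big).$$

After one step, $x\in[0,1]$. From then on the overshoot $x+v-\Pi(x+v)$ equals $sv$ for some $s\in[0,1]$, so $|v|$ never increases. If $v\ne0$, an overshoot eventually occurs, and within two steps $|v|$ is at least halved. Thus the residual tends to zero along every orbit.

The orbit from $(0,1)$ continues with $(1,1)$, $(1,-\frac12)$, $(\frac12,-\frac12)$, $(0,-\frac12)$, $(0,\frac14)$. For each $k\ge0$, it spends $2^k+1$ iterations crossing the interval at speed $2^{-k}$ and turning around. Its steps are of order $1/r$, and it does not converge. The tangent mapping at $(\frac12,0)$ is $(x,v)\mapsto(x+v,v)$, which violates Theorem 1(a).

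**A.2. The errors in Theorem 3.** Allow two moves in $\Re^3$. The first halves $x_3$. The second is available when $0\le x_3\le x_2\le x_1$, and replaces $x$ by $(x_1,2x_2,x_1)$. Both are polyhedral.

The second move has no fixed point other than the origin, so it is absent from the tangent systems at $p\ne0$. The tangent system at $0$ is the system itself. In an error-free run $x_1$ is constant. If the second move is used with $x_1=0$, the run stays at the origin. If it is used with $x_1>0$, then $x_3>0$ ever after, so each later use doubles a positive $x_2\le x_1$. There can be only finitely many such uses. Hence all error-free infinite tangent runs have vanishing steps.

Nevertheless, a run from $(1,2^{-k},0)$ can make $k$ moves of the second kind, each of length at least $1/2$, while all its steps have length at most $2$. By scaling, Theorem 3(c) fails.

**A.3. Coordinate descent without the range condition.** On $X=[-2,2]^4$, let

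$$f(x)=(x_1-x_2)^2+\tfrac12x_3^2+\tfrac12x_4^2-x_1(x_3+x_4).$$

This function is strongly convex in each coordinate. When the resulting point is feasible, exact coordinate minimization gives

$$x_1\leftarrow x_2+\tfrac12(x_3+x_4),\qquad x_i\leftarrow x_1\quad(i=2,3,4).$$

Put $t_k=(-1)^k(1+2^{-k})$. Suppose that $x_1=x_2=t_k$ and $\{x_3,x_4\}=\{t_{k-1},t_k\}$, as we may arrange initially with $k=1$. Updating $x_1$ and then $x_2$ adds $(-1)^{k+1}2^{-k-1}$ to both. After $2^{k+2}+3$ such pairs of updates, both equal $t_{k+1}$. Now update whichever of $x_3,x_4$ equals $t_{k-1}$. This restores the configuration with $k+1$ in place of $k$.

All iterates lie in $X$, every coordinate is updated infinitely often, and the steps are of order $1/r$. Yet $x_1$ has both $-1$ and $1$ as limit points. Condition (5.2) fails for $J=\{1,2\}$.

## References

[ABS13] Attouch, H., Bolte, J. and Svaiter, B. F., "Convergence of Descent Methods for Semi-Algebraic and Tame Problems," *Math. Prog.*, 137 (2013), 91-129.

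[BaT26] Bauschke, H. H. and Tung, T. T., "The Güntürk-Thao Theorem Revisited: Polyhedral Cones and Limiting Examples," arXiv:2601.07002 (2026).

[BeT89] Bertsekas, D. P. and Tsitsiklis, J. N., *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall (1989).

[BoP92] Bougerol, P. and Picard, N., "Strict Stationarity of Generalized Autoregressive Processes," *Ann. Probab.*, 20 (1992), 1714-1730.

[Cha11] Chazelle, B., "The Total s-Energy of a Multiagent System," *SIAM J. Contr. & Optim.*, 49 (2011), 1680-1706.

[Con78] Conley, C., *Isolated Invariant Sets and the Morse Index*, American Mathematical Society (1978).

[EKN92] Elsner, L., Koltracht, I. and Neumann, M., "Convergence of Sequential and Asynchronous Nonlinear Paracontractions," *Numer. Math.*, 62 (1992), 305-319.

[EPLP23] Evens, B., Pas, P., Latafat, P. and Patrinos, P., "Convergence of the Preconditioned Proximal Point Method and Douglas-Rachford Splitting in the Absence of Monotonicity," arXiv:2305.03605 (2023).

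[FaP03] Facchinei, F. and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).

[GuT19] Güntürk, C. S. and Thao, N. T., "Unrestricted Iterations of Relaxed Projections in Hilbert Space: Regularity, Absolute Convergence, and Statistics of Displacements," arXiv:1901.07516 (2019).

[Hah67] Hahn, W., *Stability of Motion*, Springer (1967).

[Hil57] Hildreth, C., "A Quadratic Programming Procedure," *Naval Res. Logist. Quart.*, 4 (1957), 79-85.

[Hof52] Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards*, 49 (1952), 263-265.

[Lin22] Lins, B., "Convergence of Iterates in Nonlinear Perron-Frobenius Theory," arXiv:2207.14098 (2022).

[LuT89] Luo, Z.-Q. and Tseng, P., "On the Convergence of a Matrix Splitting Algorithm for the Symmetric Linear Complementarity Problem," Report LIDS-P-1884, M.I.T. (1989).

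[LuT92] Luo, Z.-Q. and Tseng, P., "Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem," *SIAM J. Optim.*, 2 (1992), 43-54.

[LuT93] Luo, Z.-Q. and Tseng, P., "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Ann. Oper. Res.*, 46 (1993), 157-178.

[Mor65] Moreau, J.-J., "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, 93 (1965), 273-299.

[Rob81] Robinson, S. M., "Some Continuity Properties of Polyhedral Multifunctions," *Math. Prog. Study*, 14 (1981), 206-214.

[RoW98] Rockafellar, R. T. and Wets, R. J.-B., *Variational Analysis*, Springer (1998).

[Tao27] Tao, M., "A Positive Answer to Glowinski's Open Question for Convex Quadratic Composite Problems," arXiv:2612.44127.

[TBT90] Tseng, P., Bertsekas, D. P. and Tsitsiklis, J. N., "Partially Asynchronous, Parallel Algorithms for Network Flow and Other Problems," *SIAM J. Contr. & Optim.*, 28 (1990), 678-710.

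[TPVZ25] van Treek, K., Peña, J. F., Vera, J. C. and Zuluaga, L. F., "Linear Convergence and Error Bounds for Optimization Without Strong Convexity," arXiv:2510.27540 (2025).

[Tse95] Tseng, P., "On Linear Convergence of Iterative Methods for the Variational Inequality Problem," *J. Comput. Appl. Math.*, 60 (1995), 237-252.

[VEB00] Vladimirov, A., Elsner, L. and Beyn, W.-J., "Stability and Paracontractivity of Discrete Linear Inclusions," *Lin. Algeb. & Appl.*, 312 (2000), 125-134.
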